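\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dK}{d_{\mathrm{KS}}}
\newcommand{\DL}{\mathcal{D}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\Gum}{\mathrm{Gumbel}}
\newcommand{\Logi}{\mathrm{Logistic}}

\title{Logistic Bellman Error: Sharp Rates and Exact Conditions for Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-based losses in reinforcement learning rest on a model for the distribution of the Bellman error. Lv and Zhou argued that this error is approximately Logistic when the Q-table has a Gumbel initialization, the transition map is injective, and the discount factor $\gamma$ is close to one. Their Kullback--Leibler (KL) bound has order $(1-\gamma)(1+|A^*|)$, where $|A^*|$ typically grows exponentially with the number of iterations. We show that the KL divergence to the closest Logistic distribution is $\big(\frac{40-3\pi^2}{216}+o(1)\big)(1-\gamma)^2$, whatever the rewards, the number of actions and the iteration. We then prove a bound for every deterministic transition map, every continuous initial distribution and every $\gamma$. For large action spaces, the Logistic approximation holds uniformly over rewards and iterations if and only if the initial distribution has an exponential tail. This excludes the Normal distribution, for which we determine exactly when the approximation holds for all rewards in a given range. If all states offer the same rewards, we prove that it holds under Normal initialization uniformly over all late iterations.
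\end{abstract}

\section{Introduction}
Value-based reinforcement learning (RL) fits a Q-function by making its Bellman error small. The loss used for this purpose encodes a belief about the distribution of that error. The squared loss corresponds to a Normal distribution, but the maximum in the Bellman equation suggests that extreme value theory is a better guide.

\citet{garg2023} followed this suggestion with a Gumbel error model. \citet{hui2023} modeled two Gumbel noise sources, and \citet{omura2024} added noise to remove the skewness of the error. \citet{lv2023} derived a Logistic model from the iteration itself, started from a random table. Their Theorem~1 assumes Gumbel initial values, an injective transition map and $\gamma$ close to one. It measures the approximation by a KL bound of order $(1-\gamma)(1+|A^*|)$, where $A^*$ is the ratio of the location to the scale of the next state's value. They also propose an extension to Normal initialization, supported by a numerical example. More recently, \citet[Theorem~1]{gao2026} obtained an exactly Logistic target by assuming that two Gumbel terms are independent and have matching scales. We know of no quantitative improvement on the theorem of Lv and Zhou.

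That theorem leaves three gaps. The scale of the noise shrinks like $\gamma^t$, so $|A^*|$ typically grows like $\gamma^{-t}$ and the bound becomes vacuous. No finite environment with at least two actions has an injective transition map. Finally, nothing is proved beyond Gumbel initialization.

We therefore ask: \textit{when is the Bellman error of Q-iteration close to Logistic, and how close is it?} Our answer has four parts.
\begin{itemize}[leftmargin=*]
\item In the setting of Lv and Zhou, we remove $A^*$, improve the order from $1-\gamma$ to $(1-\gamma)^2$, and find the optimal constant (Theorem~\ref{thm:kl}).
\item We remove injectivity. For every deterministic environment and every $\gamma$, we determine the Wasserstein error up to absolute constants (Theorem~\ref{thm:overlap}).
\item We remove the Gumbel assumption (Theorem~\ref{thm:general}) and characterize the initial distributions for which the approximation is uniform in the rewards and the iteration (Theorem~\ref{thm:iff}).
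\item For Normal initialization and bounded rewards, we give a necessary and sufficient condition (Theorem~\ref{thm:window}). It shows that the proposed extension fails in general. We prove the extension, for all late iterations, when all states offer the same rewards (Theorem~\ref{thm:same}).
\end{itemize}

Several ideas have precedents outside RL. \citet{yellott1977} characterized the Gumbel distribution by replicating the alternatives of a choice problem, and our necessity proof uses the same device. Exponential tails underlie the asymptotic derivation of logit choice by \citet{jaibi1998}. Independent noise at the leaves of a tree is studied for branching random walks by \citet{bandyopadhyay2021} and \citet{ghosh2024}. The entropy balance behind Theorem~\ref{thm:same} comes from the random energy model in an external field \citep{bovier2008,arguin2014}. Our proofs do not use the theorems of these papers.

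Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results for Gumbel, general and Normal initialization, and Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
This section recalls the iteration, the two distributions involved, and the distances used to compare them.

\subsection{Concepts and Notations}
An environment has a countable state space $\gS$, an action space $\gA$, a real reward function $r$, a transition map $\gT:\gS\times\gA\to\gS$ and a discount factor $\gamma\in(0,1)$. We put
\[
\delta=\frac{1-\gamma}{1+\gamma}.
\]
In the \emph{tree environment}, the states are the finite words over $\gA$, and $\gT$ appends the action to the word. This map is injective. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, are absolute unless stated otherwise. We write $\Rightarrow$ for convergence in distribution.

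\subsection{Bellman Equation and Bellman Error}
Starting from a random table $\hat Q^0$, Q-iteration computes
\begin{equation}\label{eq:iter}
\hat Q^{t+1}(s,a)=r(s,a)+\gamma\max_{a'}\hat Q^t(s',a'),\qquad s'=\gT(s,a).
\end{equation}
We fix a pair $(s,a)$ and an iteration $t\ge1$. The Bellman error is
\[
\varepsilon^t=r(s,a)+\gamma\max_{a'}\hat Q^t(s',a')-\hat Q^t(s,a)=\hat Q^{t+1}(s,a)-\hat Q^t(s,a).
\]
Up to sign, this is the variable $\varepsilon^\theta$ in the proof of Theorem~1 of \citet{lv2023}, where $\theta$ serves as the iteration index.

\subsection{Gumbel and Logistic Distribution}
The distribution functions of $\Gum(\lambda,\beta)$ and $\Logi(\mu,\sigma)$ are $\exp(-e^{-(x-\lambda)/\beta})$ and $(1+e^{-(x-\mu)/\sigma})^{-1}$. Throughout, $G$ and $G'$ are independent $\Gum(0,1)$ variables. Their mean is Euler's constant $v$, and $\E e^{zG}=\Gamma(1-z)$ for $\operatorname{Re}z<1$. The difference $L=G'-G$ is $\Logi(0,1)$. For independent copies $G_x$ of $G$, the maximum of $u_x+G_x$ is $\Gum(\log\sum_xe^{u_x},1)$, and it is attained at $x$ with probability proportional to $e^{u_x}$.

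We write $W_1$ for the Wasserstein distance and $\dK$ for the Kolmogorov--Smirnov distance.

\begin{definition}[Distance to the Logistic family]
$\DL(X)=\inf_{\mu\in\mathbb R,\,\sigma>0}\dK\big(X,\Logi(\mu,\sigma)\big)$.
\end{definition}

We use the following standard facts without further comment.
\begin{itemize}[leftmargin=*]
\item $\DL$ is invariant under nonconstant affine maps and is $1$-Lipschitz for $\dK$.
\item If each difference has independent terms, then $\dK(X'-X,Y'-Y)\le\dK(X,Y)+\dK(X',Y')$.
\item If $X_k\Rightarrow X$ and $X$ has a continuous distribution function, then $\dK(X_k,X)\to0$ (P\'olya's theorem). Hence $\DL(X_k)\to\DL(X)$.
\item For such an $X$, $\DL(X)=0$ only if $X$ is Logistic (convergence of types).
\end{itemize}

\section{Characterization of the Logistic Regime of Bellman Error}\label{sec:main}
Section~\ref{sec:gumbel} treats Gumbel initialization, Section~\ref{sec:general} an arbitrary initialization, and Section~\ref{sec:normal} Normal initialization. Two assumptions are always in force.

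\begin{assumption}
The number of actions $n=|\gA|$ is finite and at least $2$.
\end{assumption}
\begin{assumption}
The entries $Z_x=\hat Q^0(x)$, $x\in\gS\times\gA$, are independent and have a common continuous distribution function $F$.
\end{assumption}

The next one is imposed only where we say so.

\begin{assumption}\label{as:inj}
The map $\gT$ is injective, and $\gT(s,a)\ne s$ for the pair under study.
\end{assumption}

The condition $\gT(s,a)\neq s$ is implicit in the proof of \citet{lv2023}, which treats $(s,a)$ and $(s',a')$ as different pairs.

Put $M_k=\gamma^{-k}\hat Q^k(s,a)$. Unrolling \eqref{eq:iter} gives
\begin{equation}\label{eq:path}
M_k=\max_{x\in I_k}\,(u^k_x+Z_x),\qquad \varepsilon^t=\gamma^t(\gamma M_{t+1}-M_t).
\end{equation}
Here $I_k$ is the finite set of endpoints $x=(s_k,a_k)$ of trajectories with $(s_0,a_0)=(s,a)$. The shift $u^k_x$ is the largest value of $\sum_{i<k}\gamma^{i-k}r(s_i,a_i)$ over the trajectories ending at $x$. It does not depend on the last action $a_k$.

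\begin{definition}[Overlap]
Let $p_x$ and $q_x$ be the probabilities that $M_t$ and $M_{t+1}$, respectively, are attained at $x$. The overlap is $\omega_t=\sum_x\min(p_x,q_x)$.
\end{definition}

\begin{lemma}\label{lem:decouple}
There are independent variables $\tilde M_t$ and $\tilde M_{t+1}$, distributed as $M_t$ and $M_{t+1}$, such that
\[
\PP\big((\tilde M_t,\tilde M_{t+1})\ne(M_t,M_{t+1})\big)\le2\omega_t .
\]
If $F$ is $\Gum(\lambda,\beta)$, then also $\E|\tilde M_t-M_t|+\E|\tilde M_{t+1}-M_{t+1}|\le2\beta\omega_t$. Under Assumption~\ref{as:inj}, different trajectories of the same length have different endpoints, and $\omega_t=0$.
\end{lemma}

The overlap thus replaces injectivity. It also vanishes in many non-injective environments, such as those whose transition graph is bipartite or whose states carry a time index.

\subsection{Gumbel Initialization: the Sharp Rate for Logistic Bellman Error}\label{sec:gumbel}
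Let $F$ be $\Gum(\lambda,\beta)$. By \eqref{eq:path}, $\hat Q^k(s,a)$ is $\Gum(\lambda_k,\gamma^k\beta)$ with $\lambda_k=\gamma^k(\lambda+\beta\log\sum_xe^{u^k_x/\beta})$. So $\varepsilon^t$ is a difference of Gumbel variables with unequal scales, whose average is $\sigma_t=\gamma^t\beta(1+\gamma)/2$. This leads us to
\[
Y_d=(1-d)(G'-v)-(1+d)(G-v).
\]

\begin{lemma}\label{lem:Y}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $0<d<1$, the KL divergence of $(1-d)G'-(1+d)G$ from $\Logi\big(\log\frac{\Gamma(2+d)}{\Gamma(2-d)},1\big)$ is at most $\log\frac{\pi d}{\sin\pi d}$.
\item As $d\to0$, $\ \inf_{\mu,\sigma}\KL(Y_d\,\|\,\Logi(\mu,\sigma))=\frac{40-3\pi^2}{54}d^2+O(d^3)$.
\item For $0\le d\le1$, $\ cd\le\DL(Y_d)\le d$.
\item For small $d>0$, $\ W_1(Y_d,L)\ge cd$ and $\E|Y_d|=\E|L|+O(d^2)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Sharp Logistic approximation]\label{thm:kl}
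Let $F$ be Gumbel and let $\omega_t=0$, as is the case under Assumption~\ref{as:inj}. Put $\mu_t=\lambda_{t+1}-\lambda_t+\sigma_t\log\frac{\Gamma(2+\delta)}{\Gamma(2-\delta)}$. For all $r$, $n$, $t$ and $\gamma$,
\[
\KL\big(\varepsilon^t\,\|\,\Logi(\mu_t,\sigma_t)\big)\le\log\frac{\pi\delta}{\sin\pi\delta}.
\]
The divergence to the closest Logistic distribution depends only on $\gamma$, and as $\gamma\to1$,
\[
\inf_{\mu,\sigma}\KL\big(\varepsilon^t\,\|\,\Logi(\mu,\sigma)\big)=\frac{40-3\pi^2}{216}(1-\gamma)^2+O\big((1-\gamma)^3\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:Y}. At $\gamma=0.99$, our bound is below $4.2\times10^{-5}$ at every iteration. The bound stated by \citet{lv2023} always exceeds $5.7\times10^{-3}$, and it exceeds $3.9$ when $A^*=100$.

\begin{remark}
Lv and Zhou compare $\gamma X$ with $X$, where $X$ is Gumbel with location-to-scale ratio $A^*$. By \eqref{eq:gumbelKL} below, this divergence equals
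\[
\log(1/\gamma)-(1-\gamma)(A^*+v)+e^{(1-\gamma)A^*}\Gamma(1+\gamma)-1 .
\]
It is unbounded in $A^*$, so no better estimate of it could give Theorem~\ref{thm:kl}. The location of the Logistic distribution has to be corrected. The formula also shows that their linear bound cannot hold when $(1-\gamma)A^*$ is large.
\end{remark}

When the two maxima share entries of the table, the overlap is exactly the additional cost.

\begin{theorem}[Arbitrary deterministic transitions]\label{thm:overlap}
Let $F$ be Gumbel. For all $\gT$, $r$, $n$, $t$ and $\gamma$,
\[
c\,(\delta+\omega_t)\le W_1\Big(\frac{\varepsilon^t-\E\varepsilon^t}{\sigma_t},\,L\Big)\le2\delta+4\omega_t .
\]
\end{theorem}

The proof is in Appendix~\ref{app:overlap}. The lower bound shows that the effects of discounting and of dependence never cancel.

\subsection{General Initialization for Logistic Bellman Error}\label{sec:general}
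For $z$ with $0<F(z)<1$, put $m(z)=-1/\log F(z)$ and
\[
d_\beta(z)=\sup_y\big|F(z+\beta y)^{m(z)}-\exp(-e^{-y})\big|,\qquad
e_F(m_1,m_2)=\inf_{\beta>0}\ \sup_{z:\ m_1\le m(z)\le m_2}d_\beta(z).
\]
Thus $e_F(m_1,m_2)$ is the classical error of the Gumbel approximation for maxima of identically distributed variables, when one scale must serve all sample sizes between $m_1$ and $m_2$. It does not involve the environment. The next lemma shows that it also controls maxima with arbitrary shifts.

\begin{lemma}\label{lem:shift}
Let $M=\max_x(u_x+Z_x)$ have at most $N$ terms, and suppose that each value of the shift occurs at least $n$ times. There is $y_0$ such that, for all $\beta>0$ and $K\ge2$,
\[
\dK(M,\,y_0+\beta G)\le\sup_{z:\ n\le m(z)\le KN}d_\beta(z)+\frac1K .
\]
\end{lemma}

\begin{theorem}[General Logistic approximation]\label{thm:general}
For all $F$, $\gT$, $r$, $n$, $t$ and $\gamma$,
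\[
\DL(\varepsilon^t)\le\delta+2\omega_t+2\inf_{K\ge2}\Big\{e_F(n,Kn^{t+1})+\frac1K\Big\}\le\delta+2\omega_t+2e_F(n,\infty).
\]
\end{theorem}

\begin{example}\label{ex:exp}
For exponential, Laplace or Logistic initialization, $e_F(n,\infty)=O(1/n)$. Under Assumption~\ref{as:inj}, $\DL(\varepsilon^t)\le\delta+O(1/n)$ for all rewards and all iterations.
\end{example}

These statements are proved in Appendix~\ref{app:general}. We next identify all distributions that behave in this way. Say that $F$ has an \emph{exponential tail} if $F<1$ everywhere and, for some $\beta\in(0,\infty)$,
\[
\lim_{z\to\infty}\frac{1-F(z+\beta y)}{1-F(z)}=e^{-y}\qquad\text{for all }y .
\]
Let $\mathcal W_F(n,\gamma)$ be the supremum of $\DL(\varepsilon^t)$ over all $t\ge1$ and all bounded reward functions on the tree environment.

\begin{theorem}[Admissible initializations]\label{thm:iff}
\begin{enumerate}[label=(\alph*),leftmargin=*]
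\item For fixed $n$, $\mathcal W_F(n,\gamma)\to0$ as $\gamma\to1$ if and only if $F$ is Gumbel.
\item $\mathcal W_F(n,\gamma)\to0$ as $(n,\gamma)\to(\infty,1)$ if and only if $F$ has an exponential tail.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iff}. In particular, it is not enough for $F$ to lie in the Gumbel domain of attraction. The rewards decide how many entries compete in each maximum, so the scale of a maximum must be insensitive to that number.

\subsection{Normal Initialization for Logistic Bellman Error}\label{sec:normal}
Let $F=\Phi$ be the standard Normal distribution function. By Theorem~\ref{thm:iff}, some restriction is now necessary. Suppose first that the rewards lie in an interval of length $R$. Put
\[
R_j=R\sum_{i=1}^{j-1}\gamma^{-i},\qquad
\Delta=\min_{1\le j\le t}\Big\{\frac{t+1-j}{t}+\frac{R_j}{\sqrt{t\log n}}\Big\}.
\]

\begin{theorem}[Logistic window under Normal initialization]\label{thm:window}
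Let $F=\Phi$, let Assumption~\ref{as:inj} hold, and let the rewards lie in an interval of length $R$. Then
\[
\DL(\varepsilon^t)\le1-\gamma+C\Delta .
\]
Moreover, along any sequence of parameters $(n,t,\gamma,R)$, the supremum of $\DL(\varepsilon^t)$ over $[0,R]$-valued rewards on the tree environment tends to zero if and only if $1-\gamma+\Delta\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:window}. If $t\le1/(1-\gamma)$, then $R(j-1)\le R_j\le eR(j-1)$, and the condition becomes
\[
1\ll t\ll\frac{\log n}{R^2}.
\]
Before this window, the two maxima in \eqref{eq:path} have different scales even when all rewards vanish. After it, rewards can make groups of trajectories with different scales compete within one maximum.

The second obstruction disappears when all states offer the same rewards. This is the case considered in Remarks~1 and~2 of \citet{lv2023}, on which their analysis of reward scaling is based.

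\begin{theorem}[Uniformity in time under Normal initialization]\label{thm:same}
Let $F=\Phi$ and let Assumption~\ref{as:inj} hold. Suppose that the multiset of the $n$ rewards is the same at every state and lies in an interval of length $R$. Put $\tau=\min\{t,1/(1-\gamma)\}$. For all $n\ge2$ and $t\ge2$,
\[
\DL(\varepsilon^t)\le\frac{C(1+R)}{\sqrt{\log\tau}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:same}. Two actions suffice, and the bound does not deteriorate as $t\to\infty$.

\section{Conclusion and Future Direction}\label{sec:end}
We have separated three sources of error in the Logistic model: discounting, the overlap of consecutive maxima, and the tail of the initial distribution. Under Gumbel initialization we found the exact order of the first two, and we characterized the distributions for which the third is negligible. For Normal initialization we found the exact range of validity under bounded rewards.

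Like the theorem they improve, these results concern exact Q-iteration from a random table. They do not cover function approximation, soft updates or averaging over random transitions. We also do not claim that the rates in Theorems~\ref{thm:window} and~\ref{thm:same} are optimal. These are natural questions for further work.

\appendix
\section{Proofs for Lemmas and Theorems}\label{app}
Write $\psi=-\log F$, with values in $[0,\infty]$. For $M=\max_x(u_x+Z_x)$ we have
\[
\PP(M\le y)=e^{-\Lambda(y)},\qquad\Lambda(y)=\sum_x\psi(y-u_x).
\]
We denote by $Z^{[m]}$ the maximum of $m$ independent draws from $F$. In a difference such as $Z'^{[k]}-Z^{[l]}$, the two terms are independent.

\subsection{Proof for Lemma~\ref{lem:decouple}}
Ties have probability zero because $F$ is continuous. Let $A=\{x:p_x\ge q_x\}$ and let $B$ be its complement, so that $p(B)+q(A)=\omega_t$. Take an independent copy $Z'$ of the table. Define $\tilde M_t$ by \eqref{eq:path}, using $Z$ on $A$ and $Z'$ on $B$. Define $\tilde M_{t+1}$ using $Z'$ on $A$ and $Z$ on $B$. These two variables use disjoint sets of entries, so they are independent, and they have the required distributions.

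If $M_t$ and $\tilde M_t$ are both attained in $A$, they are equal. Hence $\PP(\tilde M_t\ne M_t)\le2p(B)$. In the same way, $\PP(\tilde M_{t+1}\ne M_{t+1})\le2q(A)$.

In the Gumbel case, $\max(M_t,\tilde M_t)$ is distributed as $M_t+\beta\log(1+p(B))$. Therefore
\[
\E|\tilde M_t-M_t|=2\E\max(M_t,\tilde M_t)-2\E M_t\le2\beta p(B).
\]
Likewise $\E|\tilde M_{t+1}-M_{t+1}|\le2\beta q(A)$.

If $\gT$ is injective, a trajectory can be read backwards from its endpoint. So different trajectories of the same length have different endpoints. Suppose that trajectories of lengths $t$ and $t+1$ had the same endpoint. Going back $t$ steps would give $s=\gT(s,a)$, which is excluded. Thus $I_t\cap I_{t+1}=\emptyset$ and $\omega_t=0$. \qed

\subsection{Proof for Lemma~\ref{lem:Y} and Theorem~\ref{thm:kl}}\label{app:Y}
\paragraph{Part (i).} From the Gumbel density and $\E e^{-\rho G}=\Gamma(1+\rho)$, we get the standard formula
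\begin{equation}\label{eq:gumbelKL}
\KL(b+\rho G\,\|\,G)=-\log\rho+(\rho-1)v+b+e^{-b}\Gamma(1+\rho)-1 .
\end{equation}
At $b=\log\Gamma(1+\rho)$, it equals $\log\Gamma(\rho)+(\rho-1)v$. Apply this to $G'$ with $\rho=1-d$ and to $G$ with $\rho=1+d$. The two divergences add up to $\log[\Gamma(1-d)\Gamma(1+d)]=\log\frac{\pi d}{\sin\pi d}$. Passing from the pair to its difference does not increase the divergence. This proves (i).

\paragraph{A local expansion.} Let $\vartheta=(d,\alpha,\mu)$, and let $f_\vartheta$ be the density of $(1+\alpha)Y_d+\mu$. Its moment generating function is
\[
e^{z(\mu+2dv(1+\alpha))}\,\Gamma\big(1-(1+\alpha)(1-d)z\big)\,\Gamma\big(1+(1+\alpha)(1+d)z\big).
\]
For $|\vartheta|\le0.01$, this function and its first two derivatives in $\vartheta$ are analytic on the strip $|\operatorname{Re}z|\le0.9$. By Stirling's formula, they decay there exponentially in $|\operatorname{Im}z|$, uniformly in $\vartheta$. Inversion along $\operatorname{Re}z=\pm0.9$ gives $|\partial_\vartheta^kf_\vartheta(x)|\le Ce^{-0.9|x|}$ for $k\le2$. The Logistic density satisfies $f_0(x)\ge e^{-|x|}/4$. So Taylor's formula yields
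\begin{equation}\label{eq:local}
h_\vartheta(x):=\frac{f_\vartheta(x)}{f_0(x)}-1=\vartheta\cdot S(x)+O\big(|\vartheta|^2e^{0.1|x|}\big),\qquad|S(x)|\le Ce^{0.1|x|},
\end{equation}
where $S=(S_d,S_\alpha,S_\mu)$ is the score at $\vartheta=0$. For $h\ge-1$ we have $|(1+h)\log(1+h)-h-h^2/2|\le|h|^3/2$. Hence
\begin{equation}\label{eq:quad}
\KL(f_\vartheta\,\|\,f_0)=\tfrac12\E(\vartheta\cdot S(L))^2+O(|\vartheta|^3).
\end{equation}

We now compute $S$. If the derivative of the random variable in some parameter is $\xi$, integration by parts against a test function shows that the score is $-(f_0(x)\E[\xi\mid L=x])'/f_0(x)$. Put $V=\tanh(L/2)$. It is uniform on $(-1,1)$, and $(f_0'/f_0)(L)=-V$. This gives $S_\mu=V$ and $S_\alpha=LV-1$.

For the parameter $d$, we have $\xi=2v+\log(EE')$, where $E=e^{-G}$ and $E'=e^{-G'}$ are independent standard exponential variables. Their sum is independent of $L=\log(E/E')$, and $EE'=(E+E')^2(1-V^2)/4$. So $\E[\xi\mid L]$ is $\log(1-V^2)$ plus a constant, and its derivative in $L$ is $-V$. Therefore
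\[
S_d=V\log(1-V^2)+\kappa V
\]
for some constant $\kappa$. The three scores are linearly independent.

\paragraph{Part (ii).} By affine invariance, we must minimize $\KL(f_\vartheta\|f_0)$ over $\alpha>-1$ and $\mu$. By (i), it suffices to consider parameters with divergence $O(d^2)$. Pinsker's inequality and convergence of types force such parameters to satisfy $\vartheta\to0$ as $d\to0$. The quadratic form in \eqref{eq:quad} is positive definite, so in fact $|\vartheta|=O(d)$.

The score $S_\alpha$ is even and the other two are odd. The minimum is thus $\frac12Id^2+O(d^3)$, where
\[
I=\min_b\E\big[V^2(\log(1-V^2)-b)^2\big].
\]
Under the probability weight $3V^2$, the variable $1-V^2$ is $\mathrm{Beta}(1,3/2)$. The variance of its logarithm is
\[
(\log\Gamma)''(1)-(\log\Gamma)''(5/2)=\frac{\pi^2}6-\Big(\frac{\pi^2}2-\frac{40}9\Big).
\]
Dividing by $3$ gives $I=(40-3\pi^2)/27$, which proves (ii).

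\paragraph{Parts (iii) and (iv).} The distances $\dK$ and $W_1$ are the $L^\infty$ and $L^1$ norms of the difference of distribution functions. That difference is $\int_{-\infty}^xh_\vartheta f_0=-\int_x^\infty h_\vartheta f_0$. By \eqref{eq:local}, it equals $\vartheta\cdot\int_{-\infty}^xSf_0+O(|\vartheta|^2e^{-0.9|x|})$. By linear independence, both distances are at least $c|\vartheta|$ for small $\vartheta$. Since $S_d$ is odd, \eqref{eq:local} also gives $\E|Y_d|=\E|L|+O(d^2)$. This proves (iv).

The series $\log\frac{\pi d}{\sin\pi d}=\sum_{k\ge1}\zeta(2k)d^{2k}/k$ is at most $4\log(\pi/2)d^2\le2d^2$ for $d\le1/2$. In this range, (i) and Pinsker's inequality give $\DL(Y_d)\le d$. For $d>1/2$, any Logistic distribution with the same median as $Y_d$ is within distance $1/2$.

For the lower bound, convergence of types again shows that nearly optimal parameters satisfy $\vartheta\to0$ as $d\to0$. So $\DL(Y_d)\ge cd$ on some interval $[0,d_0]$. On $[d_0,1]$, the function $\DL(Y_d)$ is continuous. It is also positive, because the third cumulant $2\zeta(3)[(1-d)^3-(1+d)^3]$ of $Y_d$ is nonzero. This proves (iii). \qed

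\paragraph{Theorem~\ref{thm:kl}.} By Lemma~\ref{lem:decouple}, $M_t$ and $M_{t+1}$ are independent. So $\varepsilon^t$ is distributed as $\lambda_{t+1}-\lambda_t+\sigma_t[(1-\delta)G'-(1+\delta)G]$. Apply (i) and (ii) with $d=\delta=(1-\gamma)/2+O((1-\gamma)^2)$. \qed

\subsection{Proof for Theorem~\ref{thm:overlap}}\label{app:overlap}
Write $\omega=\omega_t$ and $Z_x=\lambda+\beta G_x$. Let $G_p=\max_x(\log p_x+G_x)$, and define $G_q$ in the same way. Both are $\Gum(0,1)$, and the normalized error is
\[
Y=X'-X,\qquad X'=(1-\delta)(G_q-v),\quad X=(1+\delta)(G_p-v).
\]
Lemma~\ref{lem:decouple} gives $W_1(Y,Y_\delta)\le2(1+\delta)\omega\le4\omega$. Also $W_1(Y_\delta,L)\le\delta\,\E|G+G'-2v|\le\pi\delta/\sqrt3\le2\delta$. This proves the upper bound.

For the lower bound, first let $\delta$ be small. Lemma~\ref{lem:Y}(iv) gives
\begin{equation}\label{eq:low1}
W_1(Y,L)\ge c_1\delta-4\omega .
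\end{equation}
For real $y$, put $b=e^{-v-y/(1+\delta)}$ and $b'=e^{-v-y/(1-\delta)}$. Then
\[
\PP(\max(X,X')\le y)=\exp\Big(-\sum_x\max(bp_x,b'q_x)\Big)\ge e^{-b-b'}\big(1+\omega\min(b,b')\big).
\]
If $X$ and $X'$ were independent, this probability would be $e^{-b-b'}$. The excess is nonnegative for all $y$ and at least $c\omega$ for $y\in[0,1]$. Both variables are centered, so $\E|Y|=2\E\max(X,X')$. Integrating over $y$ gives $\E|Y|\le\E|Y_\delta|-c_2\omega$. By Lemma~\ref{lem:Y}(iv),
\begin{equation}\label{eq:low2}
W_1(Y,L)\ge\E|L|-\E|Y|\ge c_2\omega-C\delta^2 .
\end{equation}
Adding $8/c_2$ times \eqref{eq:low2} to \eqref{eq:low1} gives $(1+8/c_2)W_1(Y,L)\ge c_1\delta+4\omega-C\delta^2$. This proves the claim for $\delta\le\delta_0$, where $\delta_0\in(0,1)$ is absolute.

For $\delta>\delta_0$, put $\rho=(1-\delta_0)^{-1/3}>1$. Then $\rho^2(1-\delta)\le1/\rho<1$, and a Gumbel variable has all negative exponential moments. H\"older's inequality with exponent $\rho$ thus gives $\E e^{\rho Y}\le C$. Hence
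\[
W_1(Y,L)\ge\E(L-y)_+-\E(Y-y)_+\ge\log(1+e^{-y})-Ce^{-\rho y}.
\]
For a large fixed $y$, the right side is a positive absolute constant. Since $\delta+\omega\le2$, the proof is complete. \qed

\subsection{Proof for Lemma~\ref{lem:shift}, Theorem~\ref{thm:general} and Example~\ref{ex:exp}}\label{app:general}
\paragraph{Lemma~\ref{lem:shift}.} Choose $y_0$ with $\Lambda(y_0)=1$. Put $z_x=y_0-u_x$ and $w_x=\psi(z_x)$. The weights $w_x$ sum to one. Each occurs at least $n$ times, so $w_x\le1/n$.

Fix $y$. Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $m(z)\psi(z+\beta y)$ over all $z$ with $n\le m(z)\le KN$. If $w_x\ge1/(KN)$, then $m(z_x)=1/w_x$ is in this range, and
\[
w_x\lambda_-\le\psi(z_x+\beta y)\le w_x\lambda_+ .
\]
The remaining terms have total weight at most $1/K$. Choose $z^*$ with $m(z^*)=KN$. Each remaining term has $z_x>z^*$, so $\psi(z_x+\beta y)\le\psi(z^*+\beta y)\le\lambda_+/(KN)$. Summing, we obtain
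\[
(1-1/K)\lambda_-\le\Lambda(y_0+\beta y)\le(1+1/K)\lambda_+ .
\]
Both $e^{-\lambda_-}$ and $e^{-\lambda_+}$ are within $\sup d_\beta(z)$ of $\exp(-e^{-y})$. Finally, $|e^{-\rho x}-e^{-x}|\le|\log\rho|/e\le1/K$ for $\rho=1\pm1/K$ and $x\in[0,\infty]$. \qed

\paragraph{Theorem~\ref{thm:general}.} By Lemma~\ref{lem:decouple}, we may take $M_t$ and $M_{t+1}$ independent at a cost of $2\omega_t$. Both satisfy the hypothesis of Lemma~\ref{lem:shift} with $N=n^{t+1}$. Apply that lemma to both with the same $\beta$. The resulting approximation of $\gamma M_{t+1}-M_t$ is a translate of $\beta(\gamma G'-G)$, which is an affine image of $Y_\delta$. Use Lemma~\ref{lem:Y}(iii) and optimize over $\beta$ and $K$. Letting $K\to\infty$ gives the second inequality. \qed

\paragraph{Example~\ref{ex:exp}.} After an affine change of variable, each of the three distributions satisfies $\psi(z)=e^{-z}(1+O(e^{-z}))$ as $z\to\infty$. Let $m=m(z)$ be large and $e^{-y}\le\sqrt m$. Then $m\psi(z+y)=e^{-y}(1+O((1+e^{-y})/m))$, and so
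\[
|F(z+y)^m-\exp(-e^{-y})|\le\frac Cm\,e^{-y}(1+e^{-y})\exp(-e^{-y}/2)\le\frac Cm .
\]
For smaller $y$, both terms are at most $C/m$ by monotonicity. \qed

\subsection{Proof for Theorem~\ref{thm:iff}}\label{app:iff}
\paragraph{Sufficiency.} If $F$ is Gumbel, then $e_F=0$. If $F$ has an exponential tail, then $\psi(z+\beta y)/\psi(z)\to e^{-y}$, because $\psi\sim1-F$. By P\'olya's theorem, $d_\beta(z)\to0$ as $z\to\infty$, and so $e_F(n,\infty)\to0$. In both cases Theorem~\ref{thm:general} applies with $\omega_t=0$.

For necessity, put $\eta_n=\limsup_{\gamma\to1}\mathcal W_F(n,\gamma)$. In (a) we have $\eta_n=0$, and in (b) we have $\eta_n\to0$.

\paragraph{Step 1: rewards can select any two sample sizes.} Fix integers $k,l\ge1$, and take $t\ge2$ with $n^{t-1}\ge\max(k,l)$. Among the $n^{t-1}$ reachable pairs $(s_{t-1},a_{t-1})$, give reward $0$ to exactly $l$ and reward $-B$ to the rest. On the $n^t$ reachable pairs $(s_t,a_t)$, choose rewards so that $r(s_{t-1},a_{t-1})+\gamma r(s_t,a_t)$ is $0$ for exactly $k$ of them and $-B$ for the rest. Set all other rewards to zero. By \eqref{eq:path}, $\gamma^{-t}\varepsilon^t\Rightarrow\gamma Z'^{[kn]}-Z^{[ln]}$ as $B\to\infty$. Letting $\gamma\to1$ afterwards gives
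\begin{equation}\label{eq:kl}
\DL\big(Z'^{[kn]}-Z^{[ln]}\big)\le\eta_n\qquad\text{for all }k,l\ge1 .
\end{equation}

\paragraph{Step 2: a characterization.} \emph{Let $H$ be a continuous distribution function, and let $X_k$ have distribution function $H^k$. If every independent difference $X_k'-X_l$ is Logistic, then $H$ is Gumbel.}

Let $\sigma_{kl}$ be the scale of $X'_k-X_l$. By exchangeability, $\PP(X'_k\le X_l)=l/(k+l)$, so the location is $\sigma_{kl}\log(k/l)$. Let $\chi_k$ be the characteristic function of $X_k$, and let $\chi(z)=\pi z/\sinh\pi z$ be that of $L$. Then
\[
\chi_k(z)\overline{\chi_l(z)}=e^{iz\sigma_{kl}\log(k/l)}\chi(\sigma_{kl}z),
\qquad\text{and so}\qquad
\chi(\sigma_{k1}z)^2=\chi(\sigma_{kk}z)\chi(\sigma_{11}z).
\]
The coefficient of $z^2$ gives $2\sigma_{k1}^2=\sigma_{kk}^2+\sigma_{11}^2$. The rate of decay as $z\to\infty$ gives $2\sigma_{k1}=\sigma_{kk}+\sigma_{11}$. Together they force $\sigma_{k1}=\sigma_{kk}=\sigma_{11}=:\sigma$.

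Since $\chi_1$ has no real zeros, it follows that $\chi_k(z)=e^{iz\sigma\log k}\chi_1(z)$. Thus $H(x)^k=H(x-\sigma\log k)$ for all positive integers $k$. This extends to positive rationals, and by continuity to all real $k>0$. Taking $x$ with $H(x)=1/e$ shows that $H$ is Gumbel.

In case (a), \eqref{eq:kl} and Step 2 show that $F^n$ is Gumbel. Hence so is $F$.

\paragraph{Step 3: Gumbel limits in case (b).} By \eqref{eq:kl} with $k=l=1$ and by symmetry, there are $\beta_n>0$ with $(Z'^{[n]}-Z^{[n]})/\beta_n\Rightarrow L$. Recall the symmetrization inequality $\PP(|X-\operatorname{med}X|\ge y)\le2\PP(|X'-X|\ge y)$, where $X'$ is an independent copy of $X$. It shows that the variables $(Z^{[n]}-\operatorname{med}Z^{[n]})/\beta_n$ are tight.

Let $H$ be the distribution function of a subsequential limit. The difference of two independent draws from $H$ is distributed as $L$, so $H$ is continuous. Along the subsequence, $(Z'^{[kn]}-Z^{[ln]})/\beta_n\Rightarrow X'_k-X_l$, and this limit is Logistic by \eqref{eq:kl}. By Step 2, $H$ is Gumbel. Its scale is $1$ and its median is $0$, so the limit is unique. Hence there are constants $b_n$ with $(Z^{[n]}-b_n)/\beta_n\Rightarrow G$.

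\paragraph{Step 4: the scales converge.} For any sequence of positive integers $k_n$, Step 3 and \eqref{eq:kl} give $\DL(\beta_{k_nn}G'-\beta_nG)\to0$. By Lemma~\ref{lem:Y}(iii), $\beta_{k_nn}/\beta_n\to1$. Therefore $\sup_k|\log\beta_{kn}-\log\beta_n|\to0$. Comparing $\beta_n$ and $\beta_m$ with $\beta_{nm}$ shows that $\log\beta_n$ is a Cauchy sequence. So $\beta_n\to\beta\in(0,\infty)$, and
\[
n\psi(b_n+\beta y)\to e^{-y}\qquad\text{locally uniformly in }y .
\]
It follows that $b_{n+1}-b_n\to0$ and $b_{2n}-b_n\to\beta\log2$. In particular, $b_n$ is unbounded above and $F<1$ everywhere. Given $z$, let $n$ be the first index with $b_n\ge z$. As $z\to\infty$, we have $n\to\infty$ and $b_n-z\to0$. Hence $\psi(z+\beta y)/\psi(z)\to e^{-y}$, and $F$ has an exponential tail. \qed

\subsection{Proof for Theorem~\ref{thm:window}}\label{app:window}
\paragraph{Normal estimates.} Put $g=-\log\psi$, so that $g'=\Phi'/(\Phi\psi)$. We have $\Phi(1-\Phi)\le\Phi\psi\le1-\Phi$. The Mills ratio bounds $z\le\Phi'(z)/(1-\Phi(z))\le z+1/z$ then give
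\begin{equation}\label{eq:mills}
z\le g'(z)\le z+\frac Cz,\qquad\frac cz\,e^{-z^2/2}\le\psi(z)\le\frac Cz\,e^{-z^2/2}\qquad(z\ge1).
\end{equation}
Define $b(m)$ by $\psi(b(m))=1/m$. By \eqref{eq:mills}, as $m\to\infty$,
\begin{equation}\label{eq:classical}
b(m)^2\sim2\log m,\qquad b(m)\big(Z^{[m]}-b(m)\big)\Rightarrow G .
\end{equation}
Also $b(m')^2-b(m)^2\le2\log(m'/m)$ whenever $m'\ge m$ and $b(m)\ge1$.

\paragraph{The upper bound.} We may assume that $\Delta$ is below a small absolute constant. Since $\Delta\ge1/t$, the iteration $t$ is then large. The minimizer $j$ in the definition of $\Delta$ satisfies $j\ge t/2$.

Fix $k\in\{t,t+1\}$, and put $N=n^k$ and $b=b(N)$. Then $b^2\ge t\log n$, so $b^{-2}\le2\Delta$. For the maximum $M_k$, choose $y_0$ with $\Lambda(y_0)=1$. Put $z_x=y_0-u^k_x$ and $w_x=\psi(z_x)$.

Take a trajectory with the largest shift. Changing its last $j$ actions in all possible ways gives $n^j$ endpoints whose shifts are smaller by at most $R_j$. So $n^j\psi(\min_xz_x+R_j)\le1$, and
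\[
\min_xz_x\ge b(n^j)-R_j\ge b-\frac{2(k-j)\log n}{b}-R_j\ge b(1-2\Delta).
\]

Let $|y|\le\log(1/\Delta)$, which implies $|y|\le\log t\le b$. Integrating \eqref{eq:mills} gives
\[
g(z_x+y/b)-g(z_x)=y+y(z_x-b)/b+O\big((1+y^2)/b^2\big).
\]
Therefore
\[
\Lambda(y_0+y/b)=e^{-y}\big(1+O(\Delta(1+y^2))\big)\sum_xw_x\,e^{-y(z_x-b)/b}.
\]
If $z_x\le b$, then $|e^{-y(z_x-b)/b}-1|\le C\Delta|y|$. If $z_x=b+u$ with $u>0$, then $w_x\le e^{-bu}/N$ by \eqref{eq:mills}, and
\[
w_x\,|e^{-yu/b}-1|\le\frac{|y|}{bN}\,u\,e^{-(b-1)u}\le\frac{C|y|}{b^2N}.
\]
There are $N$ terms and $\sum_xw_x=1$. Hence $\Lambda(y_0+y/b)=e^{-y}(1+O(\Delta(1+y^2)))$, and
\[
\big|e^{-\Lambda(y_0+y/b)}-\exp(-e^{-y})\big|\le C\Delta(1+y^2)e^{-y}\exp(-e^{-y}/2)\le C\Delta .
\]
Since $\PP(|G|>\log(1/\Delta))\le2\Delta$, monotonicity extends the bound $C\Delta$ to all $y$. Thus $\dK(M_k,y_0+G/b)\le C\Delta$.

The variables $M_t$ and $M_{t+1}$ are independent. With $\rho=\gamma\,b(n^t)/b(n^{t+1})\in(0,1)$, Lemma~\ref{lem:Y}(iii) gives
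\[
\DL(\varepsilon^t)\le\DL(\rho G'-G)+C\Delta\le1-\rho+C\Delta .
\]
Finally, $1-\rho\le1-\gamma+(\log n)/b(n^t)^2\le1-\gamma+1/t$. This proves the upper bound and the sufficiency of the condition.

\paragraph{Necessity of $\gamma\to1$ and $t\to\infty$.} Suppose that the supremum tends to zero. For zero rewards, $\gamma^{-t}\varepsilon^t$ is distributed as $\gamma Z'^{[n^{t+1}]}-Z^{[n^t]}$. If $n^t$ were bounded along a subsequence, we could take $n$ and $t$ constant and $\gamma$ convergent. The limit would be continuous and have all exponential moments, so it would not be Logistic. Hence $n^t\to\infty$. By \eqref{eq:classical} and Lemma~\ref{lem:Y}(iii), $\rho\to1$. Since $\rho=\gamma\sqrt{t/(t+1)}\,(1+o(1))$, we get $\gamma\to1$ and $t\to\infty$.

\paragraph{Necessity of $\Delta\to0$.} Suppose that $\Delta\ge8\alpha$ along a subsequence, for some $\alpha\in(0,1/8)$. Put $j=\lceil(1-\alpha)t\rceil$, $\nu=\sqrt{1-\alpha}\in(1/2,1)$ and $b=b(n^t)$. By the definition of $\Delta$, eventually $R_j\ge4\alpha\sqrt{t\log n}$. By \eqref{eq:classical},
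\[
u:=b-b(n^j)\sim(1-\nu)\sqrt{2t\log n},
\]
so eventually $0<u\le R_j$.

Fix the actions $a_1,\dots,a_{t-j}$. On all trajectories that begin with them, give reward $Ru/R_j\in[0,R]$ to the pairs $(s_i,a_i)$ with $t-j<i<t$. Set all other rewards to zero. Then $M_t$ is the maximum of independent variables $Z^{[n^t-n^j]}$ and $u+Z^{[n^j]}$. We have $n^j/n^t\to0$ and $b(n^j)/b\to\nu$. So \eqref{eq:classical} gives
\[
b(M_t-b)\Rightarrow X,\qquad\PP(X\le y)=\exp(-e^{-y}-e^{-\nu y}).
\]
Similarly, $M_{t+1}$ is the maximum of two independent variables, with centers $b(n^{t+1})$ and $u/\gamma+b(n^{j+1})$. Multiplied by $b$, their fluctuations converge to $G$ and $G/\nu$. Let $b'$ be the larger center. Along a further subsequence,
\[
b(M_{t+1}-b')\Rightarrow X',\qquad\PP(X'\le y)=\exp(-Ae^{-y}-Be^{-\nu y}),
\]
where $A,B\ge0$ and $\max(A,B)=1$. As $\gamma\to1$, it follows that $\DL(\varepsilon^t)\to\DL(X'-X)$, with $X$ and $X'$ independent.

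The variable $X'$ has all negative exponential moments. Conditioning on it and using $|1-e^{-x}-x|\le x^2/2$ for $x\geq0$, we find that, as $y\to\infty$,
\[
\PP(X-X'>y)=e^{-\nu y}\,\E e^{-\nu X'}+e^{-y}\,\E e^{-X'}+O(e^{-2\nu y}).
\]
A Logistic tail has the form $\kappa e^{-y/\sigma}+O(e^{-2y/\sigma})$ with $\kappa>0$. The leading term would force $1/\sigma=\nu$. But then there could be no term of order $e^{-y}$, since $\nu<1<2\nu$. So $\DL(X'-X)>0$, a contradiction. \qed

\subsection{Proof for Theorem~\ref{thm:same}}\label{app:same}
We may assume that $(1+R)/\sqrt{\log\tau}$ is below a small absolute constant. In particular, $\tau$ is large. Put $\ell=\log(n\tau)$. Let $0=d_1\le\dots\le d_n\le R$ be the gaps between the largest reward and the $n$ rewards.

Fix $k\in\{t,t+1\}$. After subtracting a constant from $M_k$, we have
\[
\Lambda(y)=n\sum_{\mathbf i\in\{1,\dots,n\}^{k-1}}\psi\big(y+U(\mathbf i)\big),\qquad U(\mathbf i)=\sum_{j=1}^{k-1}\gamma^{-j}d_{i_j}.
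\]
For $\theta\ge0$, consider the product probability measure $P_\theta(\mathbf i)=e^{-\theta U(\mathbf i)}/\mathcal Z(\theta)$, and put
\[
H_k(\theta)=\log n+\log\mathcal Z(\theta)+\theta\,\E_\theta U .
\]
This is $\log n$ plus the entropy of $P_\theta$. It is positive and has derivative $-\theta\Var_\theta U\le0$. So the equation $H_k(\theta)=\theta^2/2$ has a unique positive solution $\theta_k$. Adding a coordinate increases the entropy by an amount in $[0,\log n]$. Hence
\begin{equation}\label{eq:theta}
0\le\theta_{t+1}^2-\theta_t^2\le2\log n .
\end{equation}
From now on, $\theta=\theta_k$ and $\bar U=\E_\theta U$. Since $\mathcal Z(\theta)\ge1$, we have $\bar U\le\theta/2$.

\paragraph{Step 1: $\theta$ is large.} We claim that
\begin{equation}\label{eq:eta}
\eta_k:=\frac{\sqrt\ell}{\theta}\le\frac{C(1+R)}{\sqrt{\log\tau}} .
\end{equation}
This is immediate if $eR\theta\ge\ell/8$, so assume the opposite. For $j\le\lfloor\tau\rfloor-1$ we have $j\le k-1$ and $\gamma^{-j}\le e$. Thus
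\[
\frac{\theta^2}2\ge\log n+\log\mathcal Z(\theta)\ge\lfloor\tau\rfloor\log(1+x),\qquad x=(n-1)e^{-eR\theta}\ge\frac n2(n\tau)^{-1/8}.
\]
If $n\ge\tau$, then $x\ge\sqrt n$, and so $\theta^2\ge\lfloor\tau\rfloor\ell/2$. If $n<\tau$, then $x\ge\tau^{-1/4}$, and so $\theta^2\ge\lfloor\tau\rfloor\tau^{-1/4}$, while $\ell\le2\log\tau$. In both cases $\theta^2\ge\ell\log\tau$, which proves \eqref{eq:eta}. In particular, $\eta_k$ is small and $\theta$ is large.

\paragraph{Step 2: $\Var_\theta U\le2\ell$.} Put $x_{ji}=\theta\gamma^{-j}d_i$. By independence,
\[
\theta^2\Var_\theta U\le\sum_{j,i}P_\theta(i_j=i)\,x_{ji}^2 .
\]
The terms with $x_{ji}\le2\ell$ contribute at most $2\ell\theta\bar U\le\ell\theta^2$. For the other terms, use $P_\theta(i_j=i)\le e^{-x_{ji}}$, which holds because $d_1=0$, together with $x^2e^{-x}\le3e^{-x/2}$. For fixed $i$, at most $t$ of the values $x_{ji}$ exceed $2\ell$, and consecutive ones differ by at least $1-\gamma$. They therefore contribute at most
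\[
3e^{-\ell}\min\Big\{t,\ \frac1{1-e^{-(1-\gamma)/2}}\Big\}\le9\tau e^{-\ell}=\frac9n .
\]
Summing over $i$ gives $\Var_\theta U\le\ell+9/\theta^2\le2\ell$.

\paragraph{Step 3: $\log\Lambda$ is nearly linear.} Put $X=U-\bar U\ge-\theta/2$ and $\kappa(x)=e^{\theta^2/2+\theta x}\psi(\theta+x)$. The equation defining $\theta$ says that $n\mathcal Z(\theta)e^{\theta\bar U}=e^{\theta^2/2}$. It gives the exact formula
\[
\Lambda(\theta-\bar U+h)=e^{-\theta h}J(h),\qquad J(h)=\E_\theta\,\kappa(X+h).
\]
Let $|h|\le\sqrt\ell$, so that $X+h\ge-3\theta/4$. For $x\ge-3\theta/4$, \eqref{eq:mills} gives
\[
\frac{c\,e^{-x^2/2}}{\theta+x}\le\kappa(x)\le\frac{Ce^{-x^2/2}}{\theta},\qquad
\frac{\kappa'(x)}{\kappa(x)}=\theta-g'(\theta+x)=-x+O(1/\theta).
\]
By Step 2 and Chebyshev's inequality, $|X+h|\le3\sqrt\ell$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:J}
c\,e^{-9\ell/2}/\theta\le J(h)\le C/\theta .
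\end{equation}
For $|x|\le4\sqrt\ell$ we have $|\kappa'(x)|\le C\sqrt\ell\,\kappa(x)$. For all other $x\ge-3\theta/4$ we have $|\kappa'(x)|\le Ce^{-5\ell}/\theta\le CJ(h)$. So $|J'(h)|\le C\sqrt\ell\,J(h)$. In other words,
\[
(\log\Lambda)'=-\theta\,(1+O(\eta_k))\qquad\text{on }\ \mathcal I=[\theta-\bar U-\sqrt\ell,\ \theta-\bar U+\sqrt\ell\,].
\]

\paragraph{Step 4: conclusion.} By \eqref{eq:J}, $\Lambda\le e^{-\theta}$ at the right end of $\mathcal I$. At the left end,
\[
\log\Lambda\ge\theta\sqrt\ell\,(1-9\eta_k/2)-\log\theta-C\ge\theta .
\]
So $\mathcal I$ contains a point $y_0$ with $\Lambda(y_0)=1$, and $\PP(M_k\notin\mathcal I)\le2e^{-\theta}\le2\eta_k$. When $y_0+y/\theta\in\mathcal I$, Step 3 gives
\[
\PP(M_k\le y_0+y/\theta)=\exp\big(-e^{-y(1+O(\eta_k))}\big)=\exp(-e^{-y})+O(\eta_k),
\]
because $|y|$ times the Gumbel density is bounded. By monotonicity, $\dK(M_k,y_0+G/\theta_k)\le C\eta_k$.

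The variables $M_t$ and $M_{t+1}$ are independent. Put $\rho=\gamma\theta_t/\theta_{t+1}$. By \eqref{eq:theta}, $\eta_{t+1}\le\eta_t$ and
\[
0\le1-\rho\le1-\gamma+\frac{\log n}{\theta_t^2}\le\frac1\tau+\eta_t^2 .
\]
Lemma~\ref{lem:Y}(iii) and \eqref{eq:eta} now give
\[
\DL(\varepsilon^t)\le\DL(\rho G'-G)+C\eta_t\le\frac1\tau+\eta_t^2+C\eta_t\le\frac{C(1+R)}{\sqrt{\log\tau}} .
\]
This completes the proof. \qed

\end{document}
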